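# Quasi-polynomial extended formulations for degree-sequence polytopes with arbitrary capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex hull of the degree sequences of the $b$-matchings of a graph generalizes the matchable set polytope, which is the case $b=1$. We prove that, for a graph with $n$ vertices, this polytope is a projection of one with $2^{O(\log^4 n)}$ facets, whatever the size of $b$. A bound of the same form holds for the convex hull of the attainable right-hand sides of any bounded integer program of Edmonds–Johnson type. In contrast, the matching polytope needs exponentially many facets in every extension.

*Keywords:* Polyhedra; Matching; Matchable set; Degree sequence; Extended formulation; Nonnegative rank

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices, and let $b\in\mathbb Z^V$ be positive. The *degree sequence* of $z\in\mathbb Z_+^E$ is the vector $\partial z=(z(\delta(v)):v\in V)$. Let $Q(G,b)$ be the convex hull of the degree sequences $x\le b$. Cunningham and Green-Krótki (1994) gave a combinatorial separation algorithm for the matchable set polytope $Q(G,1)$. Its certificates of membership are points of the matching polytope, chosen so that few odd-set constraints need attention. We show that membership can be expressed by a single linear system of quasi-polynomial size, for every $b$.

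We write $\gamma(S)$ for the edges inside $S$, $\delta(S)$ for the edges leaving $S$, and $N(S)$ for the neighbours of $S$ outside $S$. The incidence vector of $S$ is $\chi^S$, and $d|S$ is the vector $d$ with its entries outside $S$ set to zero. A vector $d$ is *critical* if its support has at least two vertices and $d-\chi^v$ is a degree sequence for each $v$ in the support. The support is then connected and non-bipartite, and $d(V)$ is odd.

The following description is due to Balas and Pulleyblank (1989) for $b=1$, and to Cunningham and Green-Krótki (1991) in general. A short proof of this form of it is included in Section 3.

**Theorem 1.1.** *$Q(G,b)$ consists of the vectors $0\le x\le b$ such that*
$$\sigma:=x(B)-x(I)+\sum_{i=1}^k\big((b-x)(A_i)-1\big)\ge0\tag{1.1}$$
*whenever $B\subseteq V$, $I$ is a set of isolated vertices of $G-B$, and $A_1,\dots,A_k$ are distinct components of $G-B$ with each $b|A_i$ critical.*

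The *extension complexity* of a polytope is the least number of facets of a polytope that maps affinely onto it. For $Q(G,1)$ it is polynomial when $G$ is bipartite (Balas and Pulleyblank, 1983). In general, $Q(G,1)$ is an image of the matching polytope, but the matching polytope of $K_n$ has extension complexity $2^{\Omega(n)}$ (Rothvoss, 2017). To our knowledge, the published upper bounds for $Q(G,1)$ are all exponential. Later work gave strongly polynomial separation algorithms (Cunningham and Geelen, 1997; Zhang, 2003), compact formulations for the cone at one matching (Ventura and Eisenbrand, 2003), and compact representations as Minkowski differences (arXiv:2612.21167). None of these bounds the extension complexity.

**Theorem 1.2.** *For every $G$ and $b$, the extension complexity of $Q(G,b)$ is at most $2^{O(\log^4n)}$. The constant in the exponent is absolute.*

The theorem extends to the integer programs of Edmonds and Johnson (1970).

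**Theorem 1.3.** *Let $H$ be a $p\times q$ integer matrix in which the absolute values in each column sum to at most $2$. For all integer vectors $l,u,\alpha,\beta$, the polytope*
$$\operatorname{conv}\{Hz:\ z\in\mathbb Z^q,\ l\le z\le u,\ \alpha\le Hz\le\beta\}$$
*has extension complexity at most $2^{O(\log^4(p+q))}$.*

To deduce this, translate so that $l=0$. After adding a row with redundant bounds, we may regard each column $j$ as an edge with two signed ends. Replace this edge by a path, of length 3 if the signs agree and 4 otherwise, whose inner vertices must have degree $u_j$. The path carries $z_j$ at a positive end and $u_j-z_j$ at a negative end. The constraint of a row $v$ then says that the degree of $v$ lies in an interval $[\alpha',\beta']$, with $\alpha'\ge0$. Attach to $v$ a pendant vertex with bound $\beta'-\alpha'$, and require $v$ to have degree $\beta'$. Delete vertices with bound zero. The polytope is now an affine image of a face of some $Q(G,b)$ with $n=O(p+q)$.

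These are bounds on size. We do not give an efficient construction of the formulations, and we do not know whether polynomial size is possible.

The proof factors the slack $\sigma$. Alice holds an inequality and Bob holds a degree sequence. Each solves a weighted $b$-matching problem, with the same generic weights. Comparing their dual solutions expresses $\sigma$ as a sum of local nonnegative terms. Sign comparisons of this kind are familiar in the bipartite assignment game (Shapley and Shubik, 1972). Here three difficulties arise. Bob's blossoms may cross $B$, and Section 4 rebuilds them after a few questions to Alice. The players can compare blossoms only by fingerprints, and the resulting errors are multiplied by arbitrarily large edge values; Lemmas 2.1 and 3.4 control this. Finally, the remaining additive error must be removed, which we do in Section 6 by exchanging the roles of the players.

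## 2. Nonnegative rank and fingerprints

A quantity that depends on the two inputs is a matrix. We write $F\succeq0$ if $F$ is a sum of $2^{O(\log^4n)}$ nonnegative matrices of rank one, and $F\succeq F'$ if $F-F'\succeq0$. By the theorem of Yannakakis (1991), which identifies extension complexity with the nonnegative rank of the slack matrix, it suffices to prove $\sigma\succeq0$.

A deterministic protocol is *cheap* if it exchanges $O(\log^4n)$ bits. We use the following rules throughout; compare Hrubeš (2012).

- The relation $\succeq0$ is preserved by sums of $2^{O(\log^4n)}$ matrices and by entrywise products of a bounded number of them.
- If $F\succeq0$ on every rectangle of a cheap protocol, then $F\succeq0$.
- In particular, a nonnegative number that one player knows after a cheap protocol is $\succeq0$.

The letter $L$ denotes a bound $n^{O(1)}$, which may change from line to line. It never depends on $b$ or on the error parameter $\varepsilon=n^{-O(1)}$. We write $[\cdot]$ for an indicator.

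We use two kinds of binary search. If one player knows a path whose ends differ in some property, then $O(\log n)$ tests find an edge whose ends differ. If the players' vectors give different values to a linear form modulo a number of $O(\log n)$ bits, then $O(\log^2n)$ bits find a coordinate where they differ.

For a prime $P$ and a seed $t\in\mathbb F_P^\ell$, the *fingerprint* of a binary string $X$ of length at most $2^\ell$ is
$$\phi_t(X)=\sum_i X_i\prod(t_j:\text{ bit $j$ of $i$ is }1).$$
The next lemma is a nonnegative-rank form of the Schwartz–Zippel argument. Hrubeš (2020) obtained a smaller factorization for its second assertion, with an unspecified positive number in place of $1-\varepsilon$.

**Lemma 2.1.** *Suppose that a Boolean circuit of polynomial size takes different values on Alice's string $X$ and Bob's string $Y$. Then, for suitable $\ell=O(\log n)$ and $P=n^{O(1)}$,*
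$$\Pr_t[\phi_t(X)=\phi_t(Y)]\preceq\varepsilon,\qquad \sum_i[X_i\ne Y_i]\succeq1-\varepsilon .$$

**Proof.** Suppose first that a coordinate $i$ with $X_i\neq Y_i$ is known. Consider the dyadic blocks containing $i$. If the fingerprints of $X$ and $Y$ agree, then for some $j$ the fingerprints of the block of length $2^{j-1}$ differ, while those of the block of length $2^j$ agree. For fixed $t$ all these events are decided cheaply. For fixed $t_1,\dots,t_{j-1}$, the players can exchange the fingerprints of both half-blocks and compute the probability of the $j$th event over $t_j$. It is at most $1/P$. There are $2^{O(\log^2n)}$ seeds, so the collision probability is $\preceq\ell/P$.

In general, append to each string the values of the first $j$ gates, and let $\kappa_j$ be the collision probability. If gate $j+1$ has the same value for both players, then $\kappa_j=\kappa_{j+1}$. Otherwise one of its inputs differs, and $\kappa_j\preceq\ell/P$. So $\kappa_j\preceq\kappa_{j+1}+\ell/P$. The output gate differs, so the last $\kappa_j$ is $\preceq\ell/P$. Summing gives the first assertion. Binary search gives $\sum_i[X_i\ne Y_i]\succeq[\phi_t(X)\ne\phi_t(Y)]$, and averaging gives the second. □

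## 3. Price systems

Fix edge weights $w$ and a vector $d\in\mathbb Z_+^V$. Let $\mathscr S$ be a nested family on the support of $d$ that contains all its singletons. Members of $\mathscr S$ are *nodes*, and nodes other than singletons are *blossoms*. The *capacity* $c(S)$ is $d_v$ if $S=\{v\}$, and is 1 if $S$ is a blossom. Give each node a price $\pi_S$, positive for blossoms, and put
$$h_S(a)=\sum(\pi_R:a\in R\subseteq S).$$
This is the *height* of $a$ in $S$. We have a *price system* if:

- every edge $e$ within the support satisfies $\sum(\pi_S:e\in\delta(S))\le w_e$; it is *tight* if equality holds;
- for every blossom $S$, the capacities are critical in the graph $\Gamma(S)$ formed by the children of $S$ and the tight edges between them.

Two disjoint nodes $S,S'$, possibly from different systems, are *compatible* if $h_S(a)+h_{S'}(a')\le w_{aa'}$ for every edge with $a\in S$, $a'\in S'$. An edge giving equality is *tight between* them. Disjoint nodes of one system are compatible, and have a tight edge between them only if they are siblings or both maximal.

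We need the dual solution produced by the $b$-matching blossom algorithm; see Pulleyblank (1973).

**Theorem 3.1** (Edmonds, Pulleyblank). *For all $d,w$ and $u\in\mathbb R^V$ there is a price system with $h_S(a)\le u_a$ on its maximal nodes and*
$$\sum_S c(S)\pi_S=\min\{wz+u(d-\partial z):z\in\mathbb Z_+^E,\ \partial z\le d\}.$$
*If $w$ and $u$ are integral, $\pi$ can be taken half-integral.*

This is the usual statement for the weights $u_a+u_{a'}-w_{aa'}$. By complementary slackness, every minimizer $z$ uses only tight edges, and satisfies $z(\delta(S))+(d-\partial z)(S)=1$ for every blossom. Moreover, a vertex $a$ with $\partial z_a<d_a$ has height $u_a$ in its maximal node.

Let $S$ be a blossom and $a\in S$. Choose an integer solution on $\Gamma(S)$ that misses one unit of capacity at the child containing $a$, and extend it recursively through the children. The result $z^{S,a}$ has degree sequence $d|S-\chi^a$. By weak duality it has the least weight among such vectors, namely
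$$f_S(a)=\sum_{R\subseteq S}c(R)\pi_R-h_S(a).\tag{3.1}$$
Hence, if an edge $aa'$ of $\Gamma(S)$ leaves the child $C$ at $a$, then
$$2h_C(a)=w_{aa'}+f_S(a')-f_S(a).\tag{3.2}$$

**Proof of Theorem 1.1.** The inequalities are valid because each $b(A_i)$ is odd. Given an objective $u$, apply Theorem 3.1 with $d=b$ and $w=0$, and let $h$ be the vector of heights in maximal nodes. By (3.2), every blossom $S$ is maximal and has constant height $\pi_S$. For $\theta>0$, the maximal nodes of height above $\theta$, together with $B=\{v:h_v<-\theta\}$, give an inequality (1.1). Integrating over $\theta$ yields $hx\le\sum\pi_S(b(S)-1)$, the sum being over blossoms. Adding $(u-h)x\le(u-h)b$ bounds $ux$ by the integer optimum. □

We also use the standard decomposition into alternating walks.

(3.3) Any $\Delta\in\mathbb R^E$ is a nonnegative combination of vectors $\Delta'$ with entries in $\{0,\pm1,\pm2\}$, where $(\Delta',\partial\Delta')$ conforms in sign to $(\Delta,\partial\Delta)$. If $\Delta$ is integral, the coefficients can be integral.

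We now choose the weights. Let $A=\bigcup A_i$, and take $w^0$ uniformly from $\{1,\dots,2|E|\}^E$. The linear program
$$\min\{w^0z:z\ge0,\ \partial z=b|A\}$$
has a unique solution $\hat z$ with probability at least $1/2$. Indeed, two optimal vertices have different supports. When the other weights are fixed, at most one value of $w^0_e$ allows $e$ to be zero in one optimum and positive in another. This is the isolation argument of Mulmuley et al. (1987), in the form used by Gamarnik et al. (2012).

There are at most $2^n$ sets $A$, so some fixed list of $n+1$ vectors contains a suitable $w^0$ for each of them. Alice begins by announcing its index. Both players then use $w_{e_j}=w^0_{e_j}+M^{-j}$, where $M$ is the least power of two above $100n^3$.

**Lemma 3.2.** *For these weights, the tight edges between any disjoint nodes have linearly independent incidence vectors after the nodes are shrunk. For every blossom $S$, the vectors $z^{S,a}$ are unique, and any two of them differ by at most $2$ on each edge.*

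**Proof.** We use induction on the sizes of the nodes. A dependence gives a nonzero $\Delta$, with entries in $\{0,\pm1,\pm2\}$, that sums to zero at every shrunk node. By tightness, $w\Delta$ is a combination of differences $h_S(a)-h_S(a')$. By (3.1), these equal $w(z^{S,a'}-z^{S,a})$. We obtain a nonzero integer relation among the weights with coefficients at most $8n^2$ in absolute value, which the choice of $M$ excludes.

It follows that $\Gamma(S)$ is connected and has exactly one cycle, which is odd. In such a graph, the unique edge vector with degree 1 at one node and 0 elsewhere has entries in $[-1,1]$. This gives the second assertion for $S$. □

Let $y$ be the unique real edge vector on $\Gamma(S)$ whose degrees are the capacities. It differs from each integer solution above by at most 1 on each edge. Taking the missed unit at an end of the edge shows:

(3.4) On the cycle, $y_e\ge1/2$. Off the cycle, $y_e$ is a positive integer with the parity of $d(W)$, where $W$ is the union of the nodes that $e$ separates from the cycle.

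In particular, a child that is a blossom meets at most two edges of $\Gamma(S)$. By (3.2), all heights in non-maximal nodes have absolute value at most $L$.

**Lemma 3.3.** *If $b|S$ is critical, it has a price system in which $S$ is a blossom, and this system is unique apart from $\pi_S$. A circuit of size $L$ decides from $\chi^S$ whether $b|S$ is critical and, if so, computes the system.*

**Proof.** Let $f(a)$ be the least weight of an integer vector with degree sequence $b|S-\chi^a$. Apply Theorem 3.1 with $u_a=U-f(a)$ and $U$ large. For each $a$, some minimizer misses just one unit, at $a$. So either $S$ is a node, or the tight graph on the maximal nodes is critical and we may add $S$.

By (3.1), $\zeta_{aa'}=w_{aa'}+f(a)+f(a')$ is at least a constant minus $2\sum(\pi_R:a,a'\in R)$, with equality exactly on tight edges. Thus the blossoms are the nontrivial components of the graphs $\{e:\zeta_e\le\theta\}$, as in Cygan et al. (2012). Formula (3.2) then gives the prices. Since weighted $b$-matching is solvable in polynomial time (Schrijver, 2003), the system is computable in time polynomial in $n$ and the length of $b$.

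It remains to shorten $b$. By Tutte's $b$-matching theorem, criticality of any shrunk subgraph depends only on the parities of the $b_v$ and on comparisons of $\{0,\pm1\}$-combinations of the $b_v$ with integers in $[-3n,3n]$. Prescribing all these data is a feasible integer program with small coefficients. It has a solution $\tilde b$ of length $L$ (Schrijver, 1986, Section 17.1). The vectors $b$ and $\tilde b$ have the same price systems, so the circuit may use $\tilde b$. □

Alice takes the system of Lemma 3.3 on each $A_i$. Bob, who holds $x$, applies Theorem 3.1 with $d=x$ and $u_a=n^2\max w$. By (3.3), his minimizer $z$ has $\partial z=x$, and so all his prices have absolute value at most $L$. Put $q_v=\pi_{\{v\}}$, and $q_v=-L$ if $x_v=0$. The numbers $\rho_{aa'}=w_{aa'}-q_a-q_{a'}$ are then nonnegative, and
$$\rho z=\sum(\pi_S:S\text{ a blossom})\le L.$$

Call an edge *absent* if $x$ vanishes at both its ends. The next lemma bounds the distance between the players' solutions.

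**Lemma 3.4.** *On $\gamma(A_i)$ we have $|z^{A_i,a}_e-\hat z_e|\le L$. Further, suppose that Alice knows a vector $0\le\bar z\le\hat z$. Define $\tilde z$ on $\gamma(A_i)$ to be $\bar z$ on absent edges and $z$ on the others. Then*
$$\pm(\tilde z_e-\hat z_e)\preceq L(1+\beta_i),\qquad\text{where }\beta_i=(b-\partial\tilde z)(A_i)\succeq0 .$$

**Proof.** Let $z'\ge0$ be any vector on $\gamma(A_i)$ with $\partial z'\le b$, and decompose $z'-\hat z$ by (3.3). A term with $\partial\Delta'=0$ has $w^0\Delta'\ge1$ by uniqueness, so $w\Delta'\ge1/2$. The other terms have total coefficient at most $(b-\partial z')(A_i)$. Therefore
$$\pm(z'_e-\hat z_e)\le4w(z'-\hat z)+L\,(b-\partial z')(A_i).\tag{3.5}$$
By Farkas' lemma, Alice can write the slack of (3.5) as a nonnegative combination of $1$, the $z'_g$ and the $(b-\partial z')_v$. For $z'=\tilde z$ each of these is $\succeq0$. In the last case this is because $(b-\partial\tilde z)_v$ equals $(b-x)_v+z(\delta(v)\cap\delta(A_i))$ if $x_v>0$, and equals $(\hat z-\tilde z)(\delta(v))$ otherwise. So (3.5) holds with $\preceq$. Also
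$$w(\tilde z-\hat z)=\sum_{v\in A_i}q_v(\partial\tilde z-b)_v+\rho(\tilde z-\hat z)\preceq L\beta_i+\rho z .$$
This proves the second assertion. For the first, use $z'=z^{A_i,a}$ and Alice's own prices in the same calculation. □

## 4. Rebuilding Bob's blossoms

Let Alice's input include a root $r_i\in A_i$ for each $i$. Call $A_i$ *active* if $x_{r_i}>0$. Inactive components will be ignored until Section 6. From now on, $A$ is the union of the active components, and $Z=V\setminus(A\cup B\cup I)$. With $O(\log n)$ bits, Bob can ask which of $A,B,I,Z$ contains a given vertex. Every edge leaving $Z$ or an $A_i$, and every edge meeting $I$, has its other end in $B$.

We construct a nested family of *items*. Each item is a node, with its own multiplicity vector $d$ and price system. The items are grouped into graphs called *cells*, with positive edge weights $y$ whose degrees are the capacities.

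One operation is used repeatedly. Suppose that we have disjoint compatible nodes, and an integer vector that uses only tight edges between them and fills their capacities. By Lemma 3.2, we can perturb the prices of these nodes so that the used edges stay tight and all other edges between them become slack. We say that we *spread* the nodes. They become items. The components of their tight graph are *even cells*, weighted by the given vector.

The first items are obtained by spreading the maximal nodes of Bob's system, using $z$. Singletons need no further treatment. Let $R$ be an item that is a blossom. Its *attachments* are the ends in $R$ of the edges of its cell, so there are at most two. Its *core* $v$ is the vertex reached by repeatedly passing to a child with the most vertices, as in the heavy paths of Sleator and Tarjan (1983). Some items are declared *exempt* in (4.3a). The successors of $R$ are defined as follows.

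(4.1) (*Keep.*) Suppose $v\notin Z$. The children of $R$ become items. They form the *odd cell* $\Gamma(R)$, with the weights of (3.4).

(4.2) (*Open.*) Suppose $v\in Z$, and either $R$ is exempt or all its attachments lie in $Z$. Discard one unit of $v$. Take the maximal nodes inside $R$ that avoid $v$, together with $\{v\}$ if it has units left. Spread them, using $z^{R,v}$.

(4.3) (*Rebuild.*) Otherwise $v\in Z$ and some attachment is outside $Z$. Binary search on a path in $G[R]$ finds $p\in B\cap R$. The vector $z^{R,v}-z^{R,p}$ has odd degree only at $v$ and $p$, so its support contains a path between them. Binary search on this path finds an edge $g$ joining $Z$ to $B$.

(4.3a) If $z^{R,p}_g>0$, discard one unit at $p$ and one at each end of $g$. Apply Theorem 3.1 to the remaining vector, with $u=h_R-\pi_R/2$. Spread the maximal nodes, using $z^{R,p}-\chi^g$. If one of them has more than $|R|/2$ vertices, it is exempt.

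(4.3b) Otherwise $z^{R,v}_g>0$. Discard a unit of $v$ and take the nodes listed in (4.2). Also discard one unit at each end of $g$. For each listed blossom $C$ containing an end of $g$, apply Theorem 3.1 to its remaining vector with $u=h_C$, and replace $C$ by the maximal nodes obtained. Spread all the nodes, using $z^{R,v}-\chi^g$.

We must check that spreading is allowed in (4.3). In (4.3a), the system of $R$ with $\pi_R$ halved shows that $z^{R,p}$ is a minimizer for the original vector $d$. A minimizer remains one if we discard an uncovered unit, or delete a unit of an edge together with its ends. So $z^{R,p}-\chi^g$ is a minimizer for the new vector, and complementary slackness applies. The same reasoning applies inside each $C$ in (4.3b). There, heights do not increase. If the unit edge leaving $C$ survives, its end is uncovered in the problem on $C$, and so retains its height. That edge therefore stays tight.

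We take all perturbations small enough that blossom prices stay positive, and that heights in a successor of $R$ are strictly below $h_R$. They can be chosen so that all prices are binary fractions of length $L$. Two consequences will be needed.

(4.4) Disjoint items are compatible. An edge is tight between them only if it joins them in a cell.

(4.5) For $e\in\gamma(A)$, the weight of $e$ in Bob's cells, taken as zero if it is in none, is within $O(n)$ of $z_e$.

The first follows from the strict decrease in heights. For the second, each step restricts the current solution to a successor and changes the missed vertex. By Lemma 3.2, this changes its value on $e$ by at most 2.

Only units in $Z\cup B$ are discarded. Step (4.3a) discards two units of $B$, and step (4.3b) discards one.

The *name* of a node is the pair consisting of its least vertex and its number of vertices. Neither player has two nodes with the same name, where for Bob we count only items.

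**Lemma 4.1.** *With $O(\log^3n)$ bits, Bob can determine the item with a given name, if there is one, together with its cell and its successors.*

**Proof.** Follow the items containing the least vertex in the name. Each step at least halves the number of vertices, with two exceptions. The largest child of a kept item has the same core and needs no new question. An exempt item is kept or opened, so a halving step occurs before the next exempt item. Hence questions are asked at $O(\log n)$ items. Each needs $O(\log n)$ questions of $O(\log n)$ bits. □

## 5. Comparing the two structures

Alice's *cells* are the graphs $\Gamma(S)$ of her blossoms, with the weights of (3.4). They are all called odd. She also has property (4.4).

The *string* of a node $S$ is $\chi^S$, followed by $h_S(\min S)$ in a fixed order-preserving binary code. For $S=A_i$ the second part is zero. By Lemma 3.3 and (3.1), a small circuit recovers all of $h_S$ from the string of any other node that is a singleton or has multiplicities $b|S$.

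For an integer vector $0\le U\le b$, let $D(U)$ be the set of $v$ for which $U-\chi^v$ is a degree sequence. Bob's *candidates* are the components $K$ of the graphs $G[D(x\pm\chi^u)]$, $u\in V$, for which $b|K$ is critical. The strings of the nodes in their systems are *candidate strings*. For each item, Bob takes the least prime that divides no nonzero difference between a prefix of its string and an equally long prefix of a candidate string. Here $X$ is read as $\sum X_i2^i$. This prime has $O(\log n)$ bits. It will be needed at the end of Section 6.

Fix a seed $t$. Two equally long prefixes *pass* if they have equal fingerprints and are congruent modulo the prime of Bob's item. A node of Alice and an item of Bob are *partners* if they have the same name and one of the following holds:

- they are singletons;
- the item is a kept blossom $R$ with multiplicities $b|R$, and the first $n$ bits pass.

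Partners receive a *label* $\lambda$. If Alice's node is an $A_i$, then $\lambda=1$. Otherwise, if the whole strings pass, then $\lambda=0$ and the partners are *tied*. In the remaining case, binary search finds a length $j\ge n$ that passes while $j+1$ does not. The next bits then differ, and $\lambda$ is $1$ if Alice's bit is the larger, and $-1$ if not. We write $\lambda_v$ for the label of $\{v\}$, and put $\lambda_v=1$ if $v\in A$ and $x_v=0$.

Every node now gets a *value*.

| Node | Value |
|---|---|
| Alice's, with a partner | $\lambda$ |
| Bob's, with a partner | $-\lambda$ |
| Bob's singleton in $I$ | $-1$ |
| Bob's singleton in $Z$, or opened item that is not exempt | $0$ |
| Any other node | $1$ |

Each value is found with $O(\log^3n)$ bits. The *value of an edge* of a cell is the sum of the values of its two nodes.

**Lemma 5.1.** *Let $m$ count Alice's blossoms and Bob's kept blossoms that have no partner. Let $m'$ count the applications of (4.3a) that have no opened exempt successor. Then*
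$$x(B)-x(I)+\sum_{A_i\text{ active}}\big((b-x)(A_i)-1\big)=\sum_{\text{cells}}\sum_e y_e\operatorname{val}(e)+\sum_{v\in A}(b_v-x_v)(1-\lambda_v)-m+m'.\tag{5.1}$$

**Proof.** The inner sum for a cell equals $\sum c(C)\operatorname{val}(C)$ over its nodes. Let $\Lambda$ be the sum of the labels of partnered blossoms, let $k'$ be the number of active components, and write $m=m_A+m_B$. Alice's cells contribute
$$\sum_{v\in A}b_v\lambda_v+\Lambda+m_A-k'.$$
Bob's cells contribute
$$x(B)-x(I)-\sum_{v\in A}x_v\lambda_v-\Lambda+m_B-m'.$$
Here the value of each rebuilt item replaces one discarded unit of $B$. The second unit in (4.3a) is replaced by the value of the opened exempt successor, or is counted by $m'$. Adding gives (5.1). □

Fingerprints can mislead the players. A *fault* consists of one or two pairs of passing prefixes, with Alice's nodes in a single $A_i$, and a circuit that distinguishes Alice's prefixes from Bob's. The circuit must be one of those in the next proof. A fault is thus described by $O(\log n)$ bits: the weight index, the names, the lengths and the circuit.

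**Lemma 5.2.** *Given an edge $e$ of a cell, $O(\log^3n)$ bits suffice to find a fault or to verify the following.*

*(a) The value of $e$ is nonnegative.*

*(b) If one node of $e$ is tied, then either the other has value $1$, or both are tied and $e$ joins their partners in a cell of the other player.*

**Proof.** Let $e=aa'$. Whenever a node of $e$ has a partner, check that the two sets agree at $a$ and at $a'$. A disagreement is a fault, whose circuit reads one bit.

Suppose that at most one node has a partner. For Alice, a node without a partner has value 1. For Bob, a node that has a partner or a negative value has its end of $e$ in $A\cup I$. The other end is then in $A\cup B$. If its node has no partner, it is a singleton in $B$ or a blossom with an attachment outside $Z$. In either case it has value 1. This proves both assertions.

Suppose that both nodes have partners. By the checks, the partners are disjoint, and Alice's two nodes are proper subsets of one $A_i$. The sum of the heights of $a$ and $a'$ is $w_e$ for the owner of $e$, and at most $w_e$ for the other player.

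If both labels are zero, use the circuit that tests whether this sum equals $w_e$. We find a fault, or else (4.4) gives (b).

If the value of $e$ is negative, round each string with a nonzero label by replacing everything after its passing prefix with $10\cdots0$. The owner has the smaller bit in each such string. So the owner's sum strictly increases, while the other player's sum does not increase. The circuit that tests whether the rounded sum exceeds $w_e$ reads only passing prefixes, and gives a fault. □

An edge as in the second alternative of (b) is *shared*. Lemma 5.2 gives the following search.

(5.2) Let a path in a cell start at a node tied to a member of a set $\mathscr K$ of nodes in a cell of the other player, and end at a node that is not tied to a member of $\mathscr K$. Binary search finds a fault, an edge with values $0,1$, or a shared edge leaving $\mathscr K$.

We next absorb the term $-m$ in (5.1). There are three ways to *release a unit*, that is, to lower the right-hand side by exactly 1 while keeping all coefficients nonnegative.

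- If a node $C$ of an odd cell has value 1, replace $y$ by the integer solution that misses a unit at $C$.
- If an edge off the cycle has node values $0,1$, lower its coefficient by 1.
- If $\lambda_v=0$ and $x_v<b_v$, lower the coefficient $b_v-x_v$ by 1.

The *anchor* of a cell with a cycle is the node of least name on the cycle. Two cells are *coupled* if their anchors are tied. A *group* is a coupled pair or an uncoupled cell. The vertex term of $v$ belongs to the group containing Alice's node $\{v\}$.

**Lemma 5.3.** *In each group, a cheap protocol finds a fault or releases a unit for each of its odd cells counted by $m$. It releases at most two units.*

**Proof.** We stop whenever a fault appears. We begin with two observations.

(i) *If an unshared cycle edge, or one shared with a bridge, meets a tied node, we can find a node of value 1 on that cycle.* In the first case use Lemma 5.2. In the second, apply (5.2) to the rest of the cycle, with $\mathscr K$ one side of the bridge.

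(ii) *Suppose that two cycles contain tied partners, and we know a node on one cycle that is not tied to a node of the other. Then we can find a node of value 1 on each cycle.* Binary search finds tied partners on the two cycles at which at most one edge is shared as an edge of both cycles. Apply (i) on both sides.

Consider an uncoupled odd cell. If its anchor has nonzero value, then the anchor or a neighbour has value 1. If the anchor is tied to a node on no cycle, use (i). If it is tied to a node on a cycle, then the anchor of that cycle has a smaller name, and (ii) applies.

The remaining possibility is an untied anchor of value 0, which must be Bob's. Then the child containing the core is tied or has nonzero value. If it is tied, apply (5.2) to a path from it to the anchor, with $\mathscr K$ the whole cell of its partner. In every case we find a node of value 1 and release a unit.

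Now consider coupled cells, Alice's being $\Gamma(S)$. If they are the cells of partnered blossoms, there is nothing to do. Otherwise let $d$ be the multiplicity vector of Bob's cell. We can find a vertex $v$ where $d$ and $b|S$ differ. For an even cell we use parity. For an odd cell we use the failed condition for partnership.

Let $C$ be a node containing $v$ in either cell. Suppose that $C$ is tied to a node of the other cell. Barring a fault, its partner contains $v$. Since partnered blossoms have multiplicities $b$, we must have $C=\{v\}$ and $x_v<b_v$, and we release a unit there.

Suppose instead that $C$ is not tied to a node of the other cell, and let $C'$ be the cycle node nearest to $C$. If $C'$ is not tied to a node of the other cycle, (ii) releases a unit in each odd cell, and we are done. Otherwise apply (5.2) to the path from $C'$ to $C$, with $\mathscr K$ the whole other cell. We obtain an edge off the cycle with values $0,1$, and release a unit.

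A second search is needed only if both cells are odd and the coefficient just used was exactly 1. If it belonged to a vertex $v$, lower the entry of $b|S$ at $v$ by one. If it belonged to an edge, remove the subtree beyond that edge from its cell and from the corresponding vector. By (3.4), the two vectors now have sums of different parity, so we can repeat the search. The removed edge is not shared, because one of its nodes has value 1. Thus the search ends in (ii), which suffices by itself, or at a different term.

Altogether $O(\log n)$ nodes and edges are examined. □

## 6. The extended formulation

On each $\gamma(A_i)$, put
$$\bar z_e=\max\{0,\ \min(\hat z_e,\min_a z_e^{A_i,a})-5\}.$$
By Lemma 3.4, $\hat z_e-\bar z_e\le L$. Define
$$s=x(B)-x(I)+\sum_{A_i\text{ active}}\Big((b-x)(A_i)-1-2\sum(\bar z_e:e\in\gamma(A_i)\text{ absent})\Big).$$
An inactive component has $(b-x)_{r_i}\ge1$, so $\sigma\succeq s$. Since $x(B)-x(I)\succeq\sum_i z(\delta(A_i))$, the matrix $F=s+n+1$ satisfies $F\succeq1$, and $F\succeq1+\beta_i$ for each active $A_i$.

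For each description $\tau$ of a fault, let $J_\tau$ indicate that all its conditions hold, except possibly the equality of fingerprints. It is computed cheaply and does not depend on the seed or on $\varepsilon$. Put $J=\sum_\tau J_\tau$, so that $0\preceq J\preceq L$.

**Lemma 6.1.** *For every $\varepsilon=n^{-O(1)}$ we have $s+\varepsilon J\succeq0$. In particular, $s+\frac12\succeq0$.*

**Proof.** Fix the seed and rewrite (5.1) by Lemma 5.3. A group in which a fault is found keeps its original coefficients, and has a constant term of at least $-2$. The other constants, the vertex terms and $m'$ are $\succeq0$.

An absent edge with $\bar z_e>0$ joins two singletons of value 1 in one of Alice's cells, and its coefficient is at least $\bar z_e$. Subtracting $2\bar z_e$ from these terms turns the identity into one for $s$.

For any other edge $e$, let $a_e$ and $c_e$ be its coefficients in Alice's and Bob's cells, and let $T_e$ be the sum of its two terms. Where both edge values are nonnegative, $T_e\succeq0$. Elsewhere a fault is found, and we claim that $T_e\succeq-LF$.

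If $e$ is not inside an active component, a negative value requires a blossom at one end, so $c_e\le1$ and the claim holds. Let $e\in\gamma(A_i)$. If both coefficients exceed 1, all the nodes involved are singletons and the two edge values are opposite. Whether or not this happens, we can write
$$T_e=\kappa(a_e-c_e)+\eta,\qquad|\kappa|\le2,\quad|\eta|\le4,$$
with $\kappa$ and $\eta$ computed cheaply. Alice knows $a_e-\hat z_e$, and Bob knows $c_e-z_e$. Both are bounded by $L$ in absolute value, by Lemma 3.4 and (4.5). Since $\tilde z_e=z_e$ here, Lemma 3.4 proves the claim.

There are polynomially many terms. Hence, for each seed,
$$s+LF\sum_\tau[\tau\text{ is a fault}]\succeq0.$$
Now average over seeds and apply Lemma 2.1 on the rectangles where $J_\tau=1$. A pair of prefixes is placed in two aligned dyadic blocks, so that equal fingerprints for both give equal fingerprints for the pair. For any $\varepsilon'=n^{-O(1)}$ we obtain
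$$s+\varepsilon'FJ\succeq0.\tag{6.1}$$

Multiplying (6.1) by $1-J_\tau$ gives $J_\tau s\preceq s+\varepsilon'FJ$. If there are $T$ descriptions $\tau$, summation gives
$$FJ\preceq Ts+T\varepsilon'FJ+(n+1)J.$$
For $T\varepsilon'\le1/2$ it follows that $FJ\preceq2Ts+2(n+1)J$. Substitute this in (6.1) and take $\varepsilon'$ small enough. □

To remove the error we use the Gallai–Edmonds theorem (see Lovász and Plummer, 1986), applied after replacing each vertex $v$ by $U_v$ copies. Suppose that $D=D(U)$ is nonempty, and put $X=N(D)$. Then each component $K$ of $G[D]$ is a single vertex or has $U|K$ critical. Moreover, a solution for $U-\chi^v$ joins all units of $X$ to $D$, and sends exactly one unit out of each nontrivial component, except that none leaves a nontrivial component containing $v$.

**Lemma 6.2.** *Suppose that Alice knows $S$ with $b|S$ critical, Bob knows $U\le b$ with $D=D(U)$, and both know a vertex $p\in S\cap N(D)$. Then Bob has an integer vector $z'\ge0$ with $\partial z'=U+\chi^p$ such that*
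$$(b-U)(S)+\sum(z'_{av}:a\in S,\ v\in D\setminus S)+L\,|N(S)\cap D|\succeq\tfrac32.\tag{6.2}$$

**Proof.** Let $I'$ be the set of isolated vertices of $G[D]$, and let the $K_j$ be its other components. Take a neighbour $v\in D$ of $p$, and add the edge $vp$ to a solution for $U-\chi^v$. The result $z'$ sends exactly one unit out of each $K_j$, say at $a_j$. Call $K_j$ *full* if $U=b$ on it.

Apply Lemma 6.1 with the roles exchanged. Bob holds the inequality given by $X$, $I'$ and the full $K_j$, with roots $a_j$. Alice holds the degree sequence $x'=b|S-\chi^p$. Inside each full $K_j$ we may take $z'=z^{K_j,a_j}$, so that $\bar z\le z'$ there. Counting the units of $z'$ at $X\cap S$ gives
$$x'(X)-x'(I')\preceq(b-U)(X\cap S)+\sum(z'_{av}:a\in X\cap S,\ v\in D\setminus S)+|\{j:a_j\in S\}|-2.$$

A full $K_j$ is active when $a_j\in S$. Its absent edges are those inside $K_j\setminus S$. Since $\partial\hat z=b$ on $K_j$ and $\hat z-\bar z\le L$, its term in $s$ is
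$$\preceq z'(\gamma(K_j)\cap\delta(S))+L\,|K_j\setminus S|-1.$$
For a component that is not full, fix $v_j\in K_j$ with $U_{v_j}<b_{v_j}$, and use
$$[a_j\in S]\preceq[v_j\in S]+[a_j\in S,\ v_j\notin S].$$

Finally, given a vertex of $K_j$ in $S$ and one outside $S$, binary search finds a vertex of $N(S)\cap D$. Substituting these bounds in $s+\frac12\succeq0$ gives (6.2). □

**Proof of Theorem 1.2.** We know that $\sigma+\varepsilon J\succeq0$ and $\sigma+\frac12\succeq0$. Call a matrix *controlled* if it is $\preceq L(\sigma+\varepsilon J)$. It suffices to show that $J$ is controlled. For then, with $\varepsilon\le1/(2L)$, we get $0\preceq J\preceq2L\sigma$.

If $\mu$ is a cheaply computed indicator and $\mu\sigma\succeq W$, then $W$ is controlled, because $(1-\mu)\sigma\succeq-\varepsilon J$. We fix $S=A_i$ with root $r$, where $x_r>0$, and proceed in three steps.

*Step 1: some controlled matrices.* Let $z'$ be a nonnegative vector known to Bob, with $\partial z'$ differing from $x$ by at most two known units. We have
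$$\sigma+n+2\succeq z'(\delta(S))+(b-x)(S).$$
So each term $z'_e$ or $(b-x)_v$ on the right is controlled on the rectangle where it is at least $2n+4$. On the other rectangles it is at most $L$ times the indicator that it is positive.

A *handle* is a pair $(U,a)$ of one of two kinds:

- $U=x+\chi^a$, where $a\in S$ and $x_a<b_a$;
- $U=x-\chi^u$ and $a=r$, where $u\in N(S)\cap D(x-\chi^r)$.

In both cases $x^*=U-\chi^a$ is a degree sequence with the same slack as $x$, and $x_a^*<b_a$. On the rectangles where $(U,a)$ is a handle, the matrix
$$W(U)=|N(S)\cap D(U)|+|\{v\in S:U_v<b_v\}|$$
is controlled. Indeed, if $u'\in N(S)\cap D(U)$, then the degree sequence $U-\chi^{u'}$ has slack $\sigma-2$, so $\sigma\succeq3/2$. If $v\in S$ and $U_v<b_v$, then $(b-x^*)(S)\succeq2$. Applying $\sigma+\frac12\succeq0$ to $x^*$ and the inequality with $S$ omitted gives $\sigma\succeq1/2$.

*Step 2: existence of a handle.* We claim that
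$$1\preceq L\cdot(\text{number of handles})+(\text{a controlled matrix}).\tag{6.3}$$
Put $U=x-\chi^r$ and $D=D(U)$. Some neighbour of $r$ is in $D$. If $r\notin D$, put $p=r$.

Otherwise let $K$ be the component of $G[D]$ containing $r$. If $K=\{r\}$, let $p$ be a neighbour of $r$ in $S$. If not, $x(K)$ is even and $b(S)$ is odd, so we can find a coordinate where $x|K$ and $b|S$ differ. A coordinate in $K\cap S$ gives a handle. One in $K\setminus S$ gives a handle after binary search in $G[K]$. One in $S\setminus K$ gives a vertex $p\in S\cap N(D)$ after binary search in $G[S]$.

Where a handle has been found, (6.3) holds. Elsewhere we apply Lemma 6.2. Since $(b-U)(S)=(b-x)(S)+1$, the bounds of Step 1 turn (6.2) into (6.3).

*Step 3: faults.* Work on a rectangle where $J_\tau=1$, Alice's nodes in $\tau$ lie in $S$, and $(U,a)$ is a handle. Let $K$ be the component of $G[D(U)]$ containing $a$. The players announce the primes, the residues of the prefixes in $\tau$, and Alice's circuit value.

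Consider the following test on a vertex set. Compute its system by Lemma 3.3, extract the prefixes named in $\tau$, and accept if they exist and give the announced residues and value. This test accepts $S$. If it accepted $K$, then $K$ would be a candidate. By the choice of the primes, its prefixes would equal Bob's, which give the other circuit value. So the test rejects $K$, and Lemma 2.1 gives
$$|S\mathbin\triangle K|\succeq\tfrac12.$$

Given a vertex of $K\setminus S$, binary search from $a$ finds a vertex of $N(S)\cap D(U)$, and so $1\preceq W(U)$. Given a vertex of $S\setminus K$, it finds $p\in S\cap N(D(U))$. Then Lemma 6.2 and Step 1 show that $1\preceq L\,W(U)$ plus a controlled matrix.

Summing over the vertices of $S\mathbin\triangle K$ shows that $J_\tau\cdot[(U,a)\text{ is a handle}]$ is controlled. By (6.3), $J_\tau$ is controlled. Hence so is $J$, and $\sigma\succeq0$. □

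Both the fingerprints and the depth of Bob's construction make the bound superpolynomial. It would be interesting to know whether $Q(G,1)$ has a formulation of polynomial size. We also do not know whether Theorem 1.2 remains true when one further coordinate records the cost of $z$ under fixed edge costs.
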